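\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Two characterization theorems for \\ incomplete paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ranking of objects from incomplete and repeated paired comparisons, with no bound on the number of objects or comparisons. Self-consistency is known to contradict independence of irrelevant matches, but to be compatible with two of its weakenings, macrovertex independence and macrovertex autonomy. We prove two converses of this possibility result.

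First, take connected problems whose results are wins, draws and losses, or, more generally, rational numbers. Least squares is the only ranking method that satisfies self-consistency, bridge player independence and either of the macrovertex axioms. No additivity, continuity or neutrality is assumed. For real-valued results, these axioms determine the ranking up to the breaking of least squares ties, and they determine it fully under continuity.

Second, take a method defined on all problems with real-valued results that is neutral, continuous, scale invariant, invertible, independent of isolated objects and weakly faithful. If it is self-consistent and macrovertex independent, then it is the generalized row sum with a fixed parameter, or it agrees with least squares on connected problems.

\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 15A06, 39B22, 91B14
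\end{abstract}

\section{Introduction}

Swiss-system tournaments, sports leagues and preference surveys all require a ranking of objects that have met different opponents. For round-robin tournaments, the choice of a method is supported by several characterizations of the row sum \citep{Rubinstein1980,NitzanRubinstein1981,Bouyssou1992}. For incomplete data, two standard extensions of the row sum are least squares \citep{Gulliksen1956}, also known as HodgeRank \citep{Jiang2011}, and the generalized row sum \citep{Chebotarev1994}. Many of their properties are known, but we are not aware of an ordinal characterization of either method on this domain.

\citet{Csato2019a} identified an obstacle. Independence of irrelevant matches, the key axiom of \citet{Rubinstein1980}, contradicts self-consistency, which asks that the strength of the opponents should count. He also showed that least squares and the generalized row sum combine self-consistency with two weaker independence axioms, based on macrovertices. He left open the passage from this possibility result to a characterization. The other classical tool, additivity across tournaments, conflicts with self-consistency as well \citep{Csato2019b}.

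This paper gives two characterizations. Theorem~\ref{T1} concerns connected problems with rational results, and also holds if the only results are wins, draws and losses. It says that least squares is the unique method satisfying self-consistency, one of the macrovertex axioms, and the bridge player independence of \citet{GHL2014}. The three axioms are ordinal and logically independent. For real-valued results they leave only the breaking of ties open, and continuity removes this freedom (Proposition~\ref{Preal}).

Theorem~\ref{T2} drops bridge player independence. It concerns methods for all problems with real-valued results, subject to five regularity conditions and a minimal form of monotonicity. Then self-consistency and macrovertex independence allow only the generalized row sum and least squares, the latter being determined on connected problems. Neither theorem assumes any additivity, so the linear equations behind these methods are a consequence of the axioms. Both theorems need a variable set of objects and repeated comparisons.

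The closest earlier results are the following. \citet{Chebotarev1994} derives the generalized row sum from a postulated form of the equations for the ratings. \citet{ChebotarevShamis1998} show that self-consistent scoring procedures are those with a monotone implicit form, which is a very wide class. \citet{GHL2014} and \citet{CsatoToth2020} use bridge player independence to compare given methods. \citet{Csato2019c} characterizes logarithmic least squares for complete matrices. \citet{SlutzkiVolij2005} give an ordinal characterization for incomplete comparisons, but of a different method, fair bets.

Section~\ref{S2} introduces the model. Section~\ref{S3} contains the characterization of least squares. Section~\ref{S4} treats real-valued results and the generalized row sum, and Section~\ref{S5} concludes.

\section{Preliminaries} \label{S2}

\subsection{Ranking problems}

A \emph{ranking problem} is a triple $P=(N,R,M)$. Here $N$ is a finite nonempty set of \emph{objects}, taken from a fixed infinite set of names. The symmetric \emph{matches matrix} $M=[m_{ij}]$ has nonnegative integer entries and zero diagonal, and counts the comparisons of each pair. The skew-symmetric \emph{results matrix} $R=[r_{ij}]$ gives their aggregated outcome, with $|r_{ij}|\le m_{ij}$. A single win, draw or loss contributes $1$, $0$ or $-1$.

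Object $i$ has $d_i=\sum_k m_{ik}$ comparisons and \emph{row sum} $s_i=\sum_k r_{ik}$. Its \emph{opponents} are the objects $k$ with $m_{ik}>0$. Connectedness and components refer to the multigraph with edge multiplicities $m_{ij}$. Its Laplacian $L$ is given by $(Lx)_i=\sum_k m_{ik}(x_i-x_k)$.

We use four kinds of domain:
\begin{itemize}
\item $\mathcal{R}$, the set of all ranking problems;
\item $\C$, the set of connected ranking problems;
\item $\C_\Q$, the set of connected ranking problems with rational results;
\item $\C_K$, for a positive integer $K$, the set of connected ranking problems whose results are multiples of $1/K$.
\end{itemize}
In particular, $\C_1$ consists of the connected problems that arise from wins, draws and losses.

A \emph{ranking method} on a domain assigns a complete and transitive relation $\succeq$ on $N$ to each problem of the domain. Its strict part is $\succ$, and objects with $i\sim j$ are \emph{tied}. Axioms always refer only to problems of the domain considered.

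\subsection{Two ranking methods}

For $\lambda\ge0$, the system
\begin{equation} \label{Elin}
(\lambda I+L)x=s
\end{equation}
has a unique solution whose sum over each component is zero.

\begin{definition}
\emph{Least squares} ranks the objects by this solution for $\lambda=0$, which is denoted by $q$. The \emph{generalized row sum} with parameter $\varepsilon>0$ ranks them by the solution for $\lambda=1/\varepsilon$.
\end{definition}

The usual definition of the generalized row sum contains a further positive factor, which has no effect on the ranking.

\section{The characterization of least squares} \label{S3}

\subsection{Self-consistency}

\begin{definition}
A \emph{record} of object $i$ is a list $(k_p,r_p)$, $p=1,\dots,d_i$, of opponents and results $r_p\in[-1,1]$, in which each object $k$ appears $m_{ik}$ times with results adding up to $r_{ik}$. On $\C_K$ the numbers $r_p$ must be multiples of $1/K$, and on $\C_\Q$ they must be rational.
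\end{definition}

\begin{axiom}
\emph{Self-consistency} ($SC$) \citep{ChebotarevShamis1997}: Let $(k_p,r_p)$ and $(k'_p,r'_p)$ be records of $i$ and $j$ of the same length. If $k_p\succeq k'_p$ and $r_p\ge r'_p$ for all $p$, then $i\succeq j$. If one of these relations is strict, then $i\succ j$.
\end{axiom}

\citet{Csato2019a} imposes this only when the pairing of the two records respects a decomposition into $m=\max m_{k\ell}$ unweighted problems, that is, problems without repeated comparisons. Our results hold for his version, too. The uniqueness proofs apply $SC$ only in unweighted problems, where the versions coincide, and to pairs with $m_{ij}=0$. For such a pair, the bipartite multigraph with edges $k_pk'_p$ has maximum degree at most $m$. By K\H{o}nig's theorem it is a union of $m$ matchings, and these give the decomposition.

\subsection{Independence axioms}

A set $V\subseteq N$ is a \emph{macrovertex} if $m_{ik}=m_{jk}$ for all $i,j\in V$ and $k\notin V$. A \emph{change inside} a set alters only the numbers and results of comparisons between its members.\footnote{The next two axioms are often stated for a change of one pair. Iteration gives the form used here. Connectedness is kept along the way if the pairs that lose all their comparisons are treated last.}

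\begin{axiom}
\emph{Macrovertex independence} ($MVI$) \citep{Chebotarev1994}: A change inside a macrovertex $V$ does not affect the ranking of $N\setminus V$.
\end{axiom}

\begin{axiom}
\emph{Macrovertex autonomy} ($MVA$) \citep{Csato2019a}: If $V$ is a macrovertex, a change inside $N\setminus V$ does not affect the ranking of $V$.
\end{axiom}

In this section we need only a common special case of the two.

\begin{axiom}
\emph{Conference independence} ($CI$): Let $N$ be partitioned into $U$ and $V$, with every member of $U$ compared exactly once with every member of $V$. Then a change inside $V$ does not affect the ranking of $U$.
\end{axiom}

Both $U$ and $V$ are macrovertices, so each of $MVI$ and $MVA$ implies $CI$.

To \emph{attach} a connected problem $Q$ to a connected problem $P$ at an object $b$ means to form their union, where $b$ is their only common object.

\begin{axiom}
\emph{Bridge player independence} ($BPI$) \citep{GHL2014}: If $Q$ is attached to $P$, then the objects of $P$ are ranked in the union as they are in $P$.
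\end{axiom}

The following facts are known \citep{Csato2019a,GHL2014}. We include a short proof.

\begin{lemma} \label{Leasy}
Least squares and the generalized row sum satisfy $SC$, $MVI$ and $MVA$. Least squares satisfies $BPI$.
\end{lemma}

\begin{proof}
For any record of $i$, equation \eqref{Elin} reads $(\lambda+d_i)x_i=\sum_p(r_p+x_{k_p})$, and $x_i=0$ if $d_i=0$. This gives $SC$.

Let each member of a macrovertex $V$ have $c$ comparisons outside $V$. If $c=0$, the system splits and both macrovertex axioms are clear. Otherwise the equations on $V$ are
\begin{equation} \label{Emacro}
\big((\lambda+c)I+L_V\big)x_V=s_V+\gamma\mathbf{e},
\end{equation}
where $L_V$ is the Laplacian of the comparisons inside $V$, $\mathbf{e}$ is the vector of ones, and $\gamma=\sum_{k\notin V}m_{ik}x_k$ is the same for all $i\in V$. The matrix is positive definite and has $\mathbf{e}$ as an eigenvector. So a change outside $V$ only shifts $x_V$ by a constant, which gives $MVA$.

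Summing \eqref{Emacro} shows that, for given $\gamma$, the sum of $x_V$ does not depend on the comparisons inside $V$. The other equations and the normalization involve $x_V$ only through this sum. Hence, after a change inside $V$, the new solution is found by keeping $x$ outside $V$ and solving \eqref{Emacro} again. This gives $MVI$.

Finally, the least squares solutions of $P$ and $Q$, shifted to agree at $b$, together solve $Lx=s$ for the union. This gives $BPI$.
\end{proof}

\subsection{The main theorem} \label{Smain}

\begin{theorem} \label{T1}
Let the domain be $\C_\Q$, or $\C_K$ for some $K\ge1$. A ranking method satisfies $SC$, $BPI$ and $CI$ if and only if it is least squares. The same holds with $MVI$ or $MVA$ in place of $CI$.
\end{theorem}

The proof measures differences in strength by chains of auxiliary objects, in the spirit of the standard sequences of measurement theory \citep{Krantz1971}. It then shows that raising an opponent by one link has the same worth, whatever the result and however distant the opponent is. An ordinal version of the maximum principle for harmonic functions completes the argument.

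In this subsection the method satisfies $SC$, $BPI$ and $CI$ on $\C_K$, $\C_\Q$ or $\C$. In the last two cases, $K$ is an arbitrary positive integer. Fix an integer $\mu\ge3$ and put
\[
\rho=1/K,\qquad \delta=\rho/\mu .
\]
A \emph{link} is a problem with two objects and $\mu$ comparisons, in which one object, the winner, has aggregated result $\rho$. For an object $v$, let $v+\delta$ denote a new object attached to $v$ as the winner of a link, and $v-\delta$ one attached as the loser. Repeating the same operation defines $v+g$ for all $g\in\delta\Z$, where $v+0=v$.

By $BPI$, such chains can be attached and removed without affecting the order of the other objects. We use them freely to establish relations. They do not count in the records of the original objects unless we say so.

\begin{lemma} \label{Lchain}
Let $v,w$ be objects of a problem and $g,h\in\delta\Z$.
\begin{enumerate}
\item[(a)] An object attached to $v$ by a single draw is tied with $v$.
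\item[(b)] $v\succeq w$ if and only if $v+g\succeq w+g$. In particular, any two copies of $v+g$ are tied.
\item[(c)] $(v+g)+h\sim v+(g+h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By $BPI$ it suffices to consider the two objects alone. If one were ranked lower, it would have the same result against a stronger opponent, contrary to $SC$.

(b) When $v+\delta$ and $w+\delta$ are attached, they have the same results against $v$ and $w$, respectively. So $SC$ orders them as $v$ and $w$ are ordered. The same applies to $-\delta$, and the claim follows by iteration.

(c) Consider the problem formed by $v$, $v+\delta$ and $(v+\delta)-\delta$ alone. The first and the last object have the same record, so they are tied. The full problem arises from this one by attachment, so the tie persists. Likewise $(v-\delta)+\delta\sim v$. Together with (b), this allows us to cancel opposite links one pair at a time.
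\end{proof}

For $g\in\delta\Z$ and $r\in\rho\Z\cap[-1,1]$, the symbol $[g,r]$ stands for a result $r$ against an opponent that is stronger by $g$.

\begin{definition}
A \emph{pattern} is a formal integer combination of symbols. Its \emph{value} is obtained by replacing each $[g,r]$ with $g+r$. A sum $\sum_p[g_p,r_p]$ is \emph{realizable} if some problem in $\C_K$ has an object $v$ with a record $(k_p,r_p)$ such that $k_p\sim v+g_p$ for all $p$, however the objects are named. A pattern is \emph{null} if it is the difference of two realizable patterns.
\end{definition}

A realizing problem can be attached at any object of any problem, with that object in the role of $v$. The ties $k_p\sim v+g_p$ persist by $BPI$. Hence sums of realizable patterns are realizable, and the null patterns form a group. We write $A\equiv B$ if $A-B$ is null.

\begin{lemma} \label{Lcomp}
Let $(k_p,r_p)$ be a record of $v$, and let $A=\sum_p[g_p,r'_p]$ be null. If $k_p\preceq v+g_p$ and $r_p\le r'_p$ for all $p$, then none of these relations is strict. The same holds with all the relations reversed.
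\end{lemma}

\begin{proof}
Write $A+B=C$ with $B$ and $C$ realizable. Attach a new object $u$ to $v$ by a draw, and a new object $w$ to $u$ by a draw. Then $w\sim v$, so $w+g\sim v+g$ for every $g$. Attach a realization of $B$ at $v$ and a realization of $C$ at $w$.

Now pair the records of $v$ and $w$. Both have a draw against $u$. The comparisons corresponding to $B$ have equal results and tied opponents. The remaining entries are $(k_p,r_p)$ for $v$, and results $r'_p$ against opponents tied with $v+g_p$ for $w$. A strict relation would give $w\succ v$ by $SC$, a contradiction. The reversed case is symmetric.
\end{proof}

By Lemma~\ref{Lchain}(a), $[0,0]$ is realizable, so $\mu[0,0]$ is null. The object $v+\delta$ has a record with results $\rho,0,\dots,0$ against $v$. Lemma~\ref{Lcomp} therefore excludes $v\succeq v+\delta$. Consequently,
\begin{equation} \label{Emono}
v+g\succ v+h\quad\text{whenever } g>h .
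\end{equation}

Consider a problem and a vector $x\in(\delta\Z)^N$ of proposed ratings. The \emph{origin} of $i$ is the auxiliary object $\langle i\rangle=i-x_i$. By Lemma~\ref{Lchain},
\begin{equation} \label{Eorigin}
k \text{ and } i+(x_k-x_i) \text{ are ordered in the same way as } \langle k\rangle \text{ and } \langle i\rangle .
\end{equation}
Call $x$ \emph{exact} if all origins are tied. In that case $x$ represents the ranking, by \eqref{Emono} and \eqref{Eorigin}.

If the problem is in $\C_K$, each record of $i$ with results in $\rho\Z$ gives an \emph{$x$-pattern} $\sum_p[x_{k_p}-x_i,r_p]$. Its value is $s_i-(Lx)_i$. Call $i$ \emph{settled} if one of its $x$-patterns is null. If $x$ is exact however the objects are named, then every $x$-pattern of every object is realizable. None of the arguments below depends on the names.

\begin{lemma} \label{Lmax}
Let a problem in $\C_K$ and a vector $x\in(\delta\Z)^N$ be given.
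\begin{enumerate}
\item[(a)] If $i$ is settled and $\langle i\rangle$ is weakly above the origins of all its opponents, or weakly below all of them, then it is tied with all of them.
\item[(b)] If all objects outside a nonempty set $W$ are settled, then both the highest and the lowest origin are attained in $W$.
\item[(c)] If all objects are settled, then $x$ is exact.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{Lcomp} and \eqref{Eorigin}. For (b), start from an object with an extreme origin and follow a path to $W$, applying (a) at each object before $W$ is reached. For (c), let $W$ be a single object.
\end{proof}

Put $E=[\delta,0]$. We aim to prove that
\begin{equation} \label{Ekey}
[g,r]\equiv\frac{g+r}{\delta}\,E
\end{equation}
for all symbols. The coefficient on the right is an integer.

\begin{lemma} \label{Lbase}
Relation \eqref{Ekey} holds for $|g|\le\delta$.
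\end{lemma}

\begin{proof}
Take two objects with any positive number of comparisons and aggregated result $0$. Both have a record consisting of draws, so both are settled for $x=0$, and $x$ is exact. Their other records show that
\begin{equation} \label{Ezero}
\sum_p[0,r_p]\equiv0\quad\text{if }\sum_p r_p=0 .
\end{equation}
In particular, $[0,r]\equiv(r/\rho)[0,\rho]$. The two ends of a link show that
\begin{equation} \label{Elink}
\sum_{p=1}^{\mu}[-\delta,r_p]\equiv0\equiv\sum_{p=1}^{\mu}[\delta,-r_p]\quad\text{if }\sum_{p=1}^{\mu} r_p=\rho .
\end{equation}

Let $r_1,r_2,r_3\in\rho\Z\cap[-1,1]$ have sum zero. Form a problem $P$ from $V=\{v_1,v_2,v_3\}$ and a set $U$ of $\mu$ objects. Each member of $U$ meets each member of $V$ once, and there are no other comparisons. Three members of $U$ have the results
\[
(r_1,r_2,r_3),\qquad(-r_1,-r_2,-r_3),\qquad(-\rho,0,\rho)
\]
against $(v_1,v_2,v_3)$, and the others have only draws. The row sums are zero on $U$ and $(\rho,0,-\rho)$ on $V$.

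Add a comparison in which $v_3$ has result $\rho$ against $v_1$. All row sums become zero, so all objects are tied by \eqref{Ezero} and Lemma~\ref{Lmax}(c). By $CI$, the members of $U$ are tied in $P$ as well.

In $P$, put $x=0$ on $U$ and $x=(\delta,0,-\delta)$ on $V$. The members of $V$ are settled by \eqref{Ezero} and \eqref{Elink}. The origins of their opponents are all tied, so Lemma~\ref{Lmax}(a) shows that $x$ is exact. Hence
\[
[\delta,r_1]+[0,r_2]+[-\delta,r_3]\equiv0 .
\]
The triple $(0,0,0)$ gives $[-\delta,0]\equiv-E$. The triples $(r,-r,0)$ and $(0,-r,r)$ then give $[\pm\delta,r]\equiv\pm E+[0,r]$. Substituting into \eqref{Elink} yields $[0,\rho]\equiv\mu E$. Thus $[0,r]\equiv(r/\delta)E$, and the claim follows.
\end{proof}

\begin{lemma} \label{Lstep}
Relation \eqref{Ekey} holds for all symbols. Hence every pattern of value zero is null.
\end{lemma}

\begin{proof}
Suppose that \eqref{Ekey} holds for $|g|\le a\delta$, where $a\ge1$ is an integer. Then an object $i$ is settled if $(Lx)_i=s_i$ and $|x_k-x_i|\le a\delta$ for all its opponents $k$. Fix $r\in\rho\Z\cap[-1,1]$. We prove \eqref{Ekey} for $[(a+1)\delta,r]$ and $[-(a+1)\delta,-r]$.

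\emph{Two conferences.} Let $c=2+3+\dots+(a+1)$, and let $h>c$ be a multiple of $\mu$. Take $U=\{u,w,w^*\}$ and a set $V$ of $2h$ objects, one of which is called $v$. The only comparisons inside $U$ form a link that $w^*$ wins against $u$. Each member of $U$ meets each member of $V$ once, with results in $\rho\Z$ chosen as follows:
\begin{itemize}
\item $w$ and $w^*$ have identical results against $V$, with total $h\delta$;
\item the results of $u$ against $V$ have total $-h\delta$, and $r_{uv}=r$.
\end{itemize}
This is possible because $h\delta\in\rho\Z$ and $h\delta+1\le2h-1$.

Give $u$ the rating $0$, and give $w$ and $w^*$ the rating $\delta$. Extend these ratings to $V$ in two ways:
\begin{itemize}
\item under $x$, there are $h$ objects at level $\delta$ and $h$ objects at level $0$;
\item under $x'$, there is one object at each of the levels $2\delta,\dots,(a+1)\delta$, the highest being $v$, there are $h-c$ objects at level $\delta$, and the rest are at level $0$.
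\end{itemize}
Both extensions have sum $h\delta$ on $V$. So both satisfy the least squares equations at $u$, $w$ and $w^*$.

\emph{The comparisons inside $V$.} We choose them so that $Lx=s$ holds everywhere. Before they are added, the defects $s_k-(Lx)_k$, $k\in V$, lie in $\delta\Z$ and have sum zero. At least two levels are occupied, and the occupied levels are consecutive. So $V$ has a spanning tree whose edges join neighbouring levels.

If $k\ell$ is such an edge and $x_\ell=x_k+\delta$, comparisons on it add $\varphi=m_{k\ell}\delta+r_{k\ell}$ to the defect of $k$ and $-\varphi$ to the defect of $\ell$. Every $\varphi\in\delta\Z$ can be obtained. Indeed, take a large $m_{k\ell}$ congruent to $\varphi/\delta$ modulo $\mu$. Then $r_{k\ell}=\varphi-m_{k\ell}\delta$ lies in $\rho\Z$, and $|r_{k\ell}|\le m_{k\ell}$ since $\delta<1$. Working inwards from the leaves of the tree, we remove all defects. Call the resulting problem $P$. The same construction for $x'$ gives a problem $P'$, which differs from $P$ only inside $V$.

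\emph{Exactness of $x'$.} In $P$ all objects are settled, so $w\sim w^*$. By $CI$, this tie holds in $P'$, too. From now on we work in $P'$ with the vector $x'$.

Attach $w-\delta$ to $w$, and for the moment count this link in the record of $w$. The records of $w$ and $w^*$ are then the same, except that one has won a link against $w-\delta$ and the other against $u$. Since $w\sim w^*$, self-consistency forces $u\sim w-\delta$. In other words, $\langle u\rangle\sim\langle w\rangle$.

The only opponents in $P'$ whose levels differ by more than $a\delta$ are $u$ and $v$. So all other objects are settled. By Lemma~\ref{Lmax}(b), all origins lie between $\langle u\rangle$ and $\langle v\rangle$. Thus $\langle w\rangle$, being tied with $\langle u\rangle$, is a highest or a lowest origin. As $w$ is settled and $v$ is its opponent, Lemma~\ref{Lmax}(a) gives $\langle w\rangle\sim\langle v\rangle$. Hence $x'$ is exact.

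\emph{Conclusion.} An $x'$-pattern of $u$ is therefore null. It has value zero and equals $[(a+1)\delta,r]+A$, where \eqref{Ekey} applies to all symbols of $A$. This proves \eqref{Ekey} for $[(a+1)\delta,r]$. An $x'$-pattern of $v$ proves it for $[-(a+1)\delta,-r]$ in the same way. The lemma follows by induction from Lemma~\ref{Lbase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Least squares satisfies all the axioms by Lemma~\ref{Leasy}. Conversely, let a method satisfy $SC$, $BPI$ and $CI$, and take a problem of the domain. It belongs to some $\C_K$ contained in the domain. Its least squares vector $q$ is rational, so $\mu\ge3$ can be chosen with $q\in(\delta\Z)^N$. All $q$-patterns have value zero, hence they are null by Lemma~\ref{Lstep}. By Lemma~\ref{Lmax}(c), $q$ is exact and represents the ranking. The last statement holds because each of $MVI$ and $MVA$ implies $CI$.
\end{proof}

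\subsection{Two consequences}

\begin{corollary} \label{Cind}
The three axioms are logically independent in each version of Theorem~\ref{T1}.
\end{corollary}

\begin{proof}
The method that ties all objects violates only $SC$.

The generalized row sum violates only $BPI$. Indeed, suppose that $i$ beats $j$ and $j$ draws with $k$. Then $(\lambda+1)x_k=x_j$. A tie between $j$ and $k$ would give $x_j=x_k=0$, hence $x=0$, which contradicts $s\ne0$.

Finally, let the \emph{cubic method} rank by a minimizer of $\frac14\sum_{\{i,k\}}m_{ik}(x_i-x_k)^4-\sum_i s_ix_i$. In a connected problem the minimizer is unique up to an additive constant, and it is characterized by
\[
\sum_k m_{ik}(x_i-x_k)^3=s_i\qquad(i\in N).
\]
The left-hand side is strictly increasing in $x_i$ and strictly decreasing in the rating of each opponent, which gives $SC$. Solutions can be joined at a bridge player as in Lemma~\ref{Leasy}, which gives $BPI$. On an edge of a tree, $x_i-x_k=(r_{ik}/m_{ik})^{1/3}$, whereas $q_i-q_k=r_{ik}/m_{ik}$. So two consecutive edges with average result $1/2$ are worth one edge with result $1$ under least squares, but not under the cubic method. By Theorem~\ref{T1}, the cubic method violates $CI$, $MVI$ and $MVA$.
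\end{proof}

\emph{Self-consistent monotonicity} \citep{ChebotarevShamis1997,ChebotarevShamis1999} strengthens $SC$. It also demands $i\succ j$ when the records can be paired as in $SC$ after omitting some wins of $i$ or some losses of $j$.

\begin{corollary} \label{Cscm}
On the domains of Theorem~\ref{T1}, no ranking method satisfies self-consistent monotonicity, $BPI$ and $CI$.
\end{corollary}

\begin{proof}
Such a method would be least squares, which violates self-consistent monotonicity \citep[Proposition~10]{ChebotarevShamis1999}. For example, let $i$ and $j$ beat $k$, and let $i$ and $k$ beat $\ell$. Then $q_i-q_k=2/3<1=q_j-q_k$, although $i$ has an extra win.
\end{proof}

\section{What if the assumptions are changed?} \label{S4}

We first enlarge the set of results, and then give up bridge player independence.

\subsection{Real-valued results}

\begin{axiom}
\emph{Continuity}: For fixed $N$, $M$ and $i,j\in N$, the set of results matrices for which $i\succeq j$ is closed.
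\end{axiom}

\begin{proposition} \label{Preal}
Let a ranking method on $\C$ satisfy $SC$, $BPI$ and $CI$. Then $q_i>q_j$ implies $i\succ j$. If the method is also continuous, it is least squares.
\end{proposition}

\begin{proof}
Let $q_i>q_j$. By connectedness there is a vector $z$ with $(Lz)_k=1$ for all $k\ne i$. Add a small positive multiple of $z$ to $q$ and take a close rational approximation. This gives a rational $x$ with $x_i>x_j$ and $(Lx)_k>s_k$ for all $k\ne i$. Choose $K$ so that $x\in(\rho\Z)^N$ and $(Lx)_k-s_k>d_k\rho$ for all $k\ne i$. We use Section~\ref{Smain} with this $K$ and $\mu=3$.

Take a record $(k_p,r_p)$ of an object $k\ne i$, and round each $r_p$ up to a multiple $r'_p$ of $\rho$. The pattern $\sum_p[x_{k_p}-x_k,r'_p]$ has negative value. Raise the first coordinate of one symbol so that the value becomes zero. The new pattern is null by Lemma~\ref{Lstep}. If $k$ had a highest origin, then \eqref{Emono} and \eqref{Eorigin} would give a contradiction to Lemma~\ref{Lcomp}. Hence $i$ has the highest origin, and $j\preceq i+(x_j-x_i)\prec i$.

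For fixed $M$, the results matrices with $q_i=q_j$ form a rational polytope, so rational points are dense in it. At these points $i\sim j$ by Theorem~\ref{T1}. Continuity extends the tie to the whole polytope.
\end{proof}

\begin{proposition} \label{Pwild}
There is a ranking method on $\C$, different from least squares, that satisfies $SC$, $BPI$ and $CI$.
\end{proposition}

\begin{proof}
Let $\theta\in(0,1)$ be irrational. Using a basis of $\R$ over $\Q$, choose an alternating $\Q$-bilinear map $\omega:\R\times\R\to\R$ with $\omega(1,\theta)=1$. Let $y$ solve the least squares equations for the auxiliary results $m_{ik}\,\omega(q_i,q_k)$, that is,
\[
(Ly)_i=\sum_k m_{ik}\,\omega(q_i,q_k)=\omega(s_i,q_i).
\]
Rank by $q$ and break its ties by $y$.

Suppose that the hypothesis of $SC$ holds for $i$ and $j$. Then $q_i\ge q_j$, with equality only if the paired results and the paired $q$-ratings are all equal. In that case $y_i-y_j$ is the average of the differences $y_{k_p}-y_{k'_p}$. This gives $SC$.

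Adding a constant $c$ to $q$ changes $y_i$ by $\omega(q_i,c)$ plus a constant, so it does not affect the ranking. Thus $BPI$ follows by applying the argument of Lemma~\ref{Leasy} first to $q$ and then to $y$.

In the situation of $CI$, a change inside $V$ leaves $s$ and $q$ unchanged on $U$. So it leaves the auxiliary row sums $\omega(s_i,q_i)$ unchanged on $U$. By \eqref{Emacro} for the macrovertex $U$, the vector $y_U$ is only shifted by a constant. This gives $CI$.

Finally, take a path of three single comparisons whose least squares ratings are $0,1,\theta,0$, up to a shift. The values of $y$ at its two ends differ by $\omega(0,1)+\omega(1,\theta)+\omega(\theta,0)=1$, so a least squares tie is broken.
\end{proof}

\subsection{Dropping bridge player independence}

We now work on the domain $\mathcal{R}$. Write $tP=(N,tR,M)$.

\begin{axiom}
\emph{Regularity}: The method is continuous and has the following four properties.
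\begin{itemize}
\item \emph{Neutrality}: renaming the objects renames the ranking accordingly.
\item \emph{Scale invariance}: $tP$ has the same ranking as $P$ for $0<t<1$.
\item \emph{Inversion}: the ranking of $(-1)P$ is the reverse of that of $P$.
\item \emph{Independence of isolated objects}: deleting an object without comparisons does not affect the ranking of the others.
\end{itemize}
\end{axiom}

\begin{axiom}
\emph{Weak faithfulness}: If $r_{ij}>0$ is the only positive entry of $R$, then $i\succeq j$.
\end{axiom}

\begin{theorem} \label{T2}
Let a regular and weakly faithful ranking method on $\mathcal{R}$ satisfy $SC$ and $MVI$. Then either it is the generalized row sum, with the same parameter $\varepsilon>0$ for all problems, or it coincides with least squares on all connected problems. Conversely, least squares and the generalized row sum with any fixed parameter satisfy these axioms.
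\end{theorem}

In the next three lemmas the method is regular and satisfies $SC$ and $MVI$. It is convenient to drop the bounds on results, both in problems and in records. We keep only the condition that $r_{ij}=0$ if $m_{ij}=0$. Such a problem becomes an ordinary one when its results are scaled down.

\begin{lemma} \label{Lscale}
There are real ratings $f_i(P)$, invariant under renaming, that represent the ranking of every problem in $\mathcal{R}$ and have the following properties.
\begin{enumerate}
\item[(a)] $f(tP)=tf(P)$ for all real $t$, and isolated objects have rating $0$.
\item[(b)] A change inside a macrovertex leaves the ratings outside it unchanged.
\item[(c)] Self-consistency holds in terms of the ratings, even for objects of two different problems.
\end{enumerate}
\end{lemma}

\begin{proof}
A union of components is a macrovertex. By $MVI$ and independence of isolated objects, deleting it does not affect the ranking of the rest.

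Compare pairs $(P,i)$ and $(P',j)$ by ranking a disjoint union of copies of $P$ and $P'$. This relation is well defined by neutrality, and a union of three problems shows that it is transitive. It extends the ranking of each problem, because an object is tied with its copy. It is preserved when the results of both problems are scaled down by the same factor, and reversed when they change sign. In particular, all pairs with $R=0$ are tied.

Let $W(t)$, $|t|\le1$, be an object with result $t$ in a problem with two objects and one comparison. By $SC$, $W(1)\succ W(-1)$, so inversion gives $W(1)\succ W(0)$. Suppose that $W(t)\succeq W(1)$ for some $0<t<1$. Scale invariance then gives $W(t^n)\succeq W(1)$ for all $n$, and continuity gives $W(0)\succeq W(1)$, a contradiction. By scale invariance and inversion, $W$ is strictly increasing on $[-1,1]$.

For any $(P,i)$ and small $t>0$, continuity gives $W(-1)\prec(tP,i)\prec W(1)$. The sets of those $c$ with $W(c)\preceq(tP,i)$ and with $W(c)\succeq(tP,i)$ are closed and nonempty, and they cover $[-1,1]$. So $(tP,i)\sim W(c)$ for exactly one $c$. Put $f_i(P)=c/t$. By scale invariance this does not depend on $t$, and $f$ represents the order of all pairs.

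Homogeneity follows from scale invariance and inversion. An isolated object is tied with the object of a one-object problem, so its rating is $0$. For (b), scale down and add a disjoint copy of the original problem. An object outside the macrovertex is tied with its copy before the change, and by $MVI$ also after it. For (c), scale down and apply $SC$ in the disjoint union.
\end{proof}

We will use the following consequence of (c).
\begin{itemize}
\item[$(*)$] If a change leaves the record and the rating of an object as they were, and the ratings of its opponents all move weakly in the same direction, then they do not move at all.
\end{itemize}
Call an object \emph{universal} if it is compared exactly once with every other object.

\begin{lemma} \label{Luniv}
For every even $n\ge6$ there is $\kappa_n>0$ such that $f_i=\kappa_ns_i$ for each universal object $i$ in each problem with $n$ objects.
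\end{lemma}

\begin{proof}
The set $N\setminus\{i\}$ is a macrovertex. So $f_i$ is a symmetric function $H$ of the $n-1$ results of $i$. Write $n=2d$, where $d\ge3$. We first show that
\begin{equation} \label{EH}
H(r_1,\dots,r_d,0,\dots,0)=0\quad\text{if }r_1+\dots+r_d=0 .
\end{equation}
Take objects $u_1,\dots,u_d,v_1,\dots,v_d$. Let $u_k$ meet $v_\ell$ once, with result $r_{k+\ell}$, the index being taken modulo $d$. There are no other comparisons. By cyclic symmetry, all $u_k$ have a common rating $y$. Exchanging each $u_k$ with $v_k$ reverses all results, so all $v_k$ have rating $-y$.

In the problem with two objects, $d$ comparisons and aggregated result $0$, both ratings are $0$, and each object has a record with results $r_1,\dots,r_d$. Compare it with $u_1$ by Lemma~\ref{Lscale}(c). If $y>0$, then $u_1$ has weaker opponents, so $y<0$. Similarly, $y<0$ implies $y>0$. Hence $y=0$.

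Now add a draw between every two objects $u_k$. The ratings of the $v_k$ are unchanged, and the $u_k$ still have a common rating. By $(*)$ for $v_1$, this rating is $0$. As $u_1$ is now universal, \eqref{EH} follows.

Next let all objects be universal, and let $i$ have arbitrary results. Choose three further objects $j,k,\ell$. Put $r_{j\ell}=r_{ij}$ and $r_{k\ell}=r_{ik}$, and let all remaining comparisons not involving $i$ be draws. Add the same number $t$ to $r_{ij}$, $r_{jk}$ and $r_{ki}$. For every $t$, each of $j$ and $k$ has row sum zero and at most three nonzero results, so $f_j=f_k=0$ by \eqref{EH}. The ratings outside the macrovertex $\{i,j,k\}$ do not depend on $t$ either. By $(*)$ for $\ell$, neither does $f_i$.

Thus $H$ is unchanged when an amount is moved from one argument to another. So it depends only on the sum of its arguments, and Lemma~\ref{Lscale}(a) gives $f_i=\kappa_ns_i$.

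Finally, let all objects be universal, let $i$ beat $j$, and let all other comparisons be draws. If $\kappa_n\le0$, then $j\succeq i$, and $SC$ gives the contradiction $i\succ j$.
\end{proof}

\begin{lemma} \label{Lequation}
There are constants $\lambda>-1$ and $b>0$ such that $x=bf(P)$ satisfies \eqref{Elin} in every problem $P$.
\end{lemma}

\begin{proof}
Fix $d\ge1$ and an even $n\ge\max\{6,d+3\}$. Consider problems that consist of a set $A$ of $d$ universal objects and a set $B$ of $n-d$ objects with no comparisons among themselves. Both sets are macrovertices.

A member $i$ of $B$ can have any results $r\in\R^d$ against opponents with any ratings $y\in\R^d$. Indeed, by Lemma~\ref{Luniv} it is enough to adjust the results of another member of $B$. By Lemma~\ref{Lscale}(c), the rating of every object with $d$ comparisons, in every problem, is therefore given by one strictly increasing function of $(y,r)$, whichever record is used.

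Changing the results inside $A$ replaces $y$ by any vector with the same sum $Y$, and it leaves $f_i$ unchanged. So this function has the form $G_d(Y;r)$, and $G_d$ is strictly increasing in each argument. This holds for every $d\ge1$.

Let $r^j$ be the results of $j\in B$, and let $\sigma(r)$ denote the sum of the coordinates of $r$. Row sums add up to zero, so $Y=-\kappa_n\sum_{j\in B}\sigma(r^j)$. Add a draw between every two members of $B$. The ratings and records in $A$ do not change. Since $G_{n-1}$ is strictly increasing in its first argument, the total rating of $B$ does not change either. After the addition the members of $B$ are universal, so this total is $-Y$. Hence
\begin{equation} \label{EG}
\sum_{j\in B}G_d(Y;r^j)=-Y\quad\text{whenever}\quad\kappa_n\sum_{j\in B}\sigma(r^j)=-Y .
\end{equation}

Fix $Y$. As $|B|\ge3$, two of the vectors can be chosen freely and a third used to meet the constraint. So $G_d(Y;r)+G_d(Y;r')$ depends only on $\sigma(r)+\sigma(r')$. It follows that $G_d(Y;r)-G_d(Y;0)$ is an additive and strictly increasing function of $\sigma(r)$, hence a positive multiple of it. By Lemma~\ref{Lscale}(a), $G_d(Y;0)=\beta_dY$, where $\beta_d>0$. Thus
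\[
G_d(Y;r)=\alpha_d(Y)\,\sigma(r)+\beta_dY,\qquad\alpha_d(Y)>0 .
\]
For $Y\ne0$, substitution into \eqref{EG} gives $\alpha_d(Y)=\kappa_n\big(1+(n-d)\beta_d\big)$. This is a constant $\alpha_d$. Monotonicity in $Y$ shows that $\alpha_d(0)=\alpha_d$ as well. Consequently,
\[
\frac1{\kappa_n}=\frac{1-d\beta_d}{\alpha_d}+\frac{\beta_d}{\alpha_d}\,n
\]
for all sufficiently large even $n$.

The left-hand side does not involve $d$. So $a=(1-d\beta_d)/\alpha_d$ and $b=\beta_d/\alpha_d>0$ are independent of $d$, and $1/\alpha_d=a+bd$. Every object with $d_i\ge1$ therefore satisfies
\[
(a+bd_i)f_i=s_i+b\sum_k m_{ik}f_k .
\]
Isolated objects satisfy this trivially. With $\lambda=a/b$ and $x=bf$, we obtain \eqref{Elin}. Finally, $\lambda+1=1/(b\alpha_1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $\lambda$ and $x$ from Lemma~\ref{Lequation}. Let $i$ beat $j$ in a single comparison, and attach $h$ further objects to each of them by single draws. Those attached to $i$ have rating $x_i/(\lambda+1)$, and similarly for $j$. Subtracting the equation of $j$ from that of $i$ gives
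\[
\left(\lambda+2+\frac{h\lambda}{\lambda+1}\right)(x_i-x_j)=2 .
\]
If $-1<\lambda<0$, then $x_i<x_j$ for large $h$, contrary to weak faithfulness. So $\lambda\ge0$. If $\lambda>0$, the method is the generalized row sum with $\varepsilon=1/\lambda$. If $\lambda=0$, then $x-q$ is constant in every connected problem.

Conversely, $SC$ and $MVI$ hold by Lemma~\ref{Leasy}. The normalized solution of \eqref{Elin} is linear in $R$, does not depend on the names, and is computed separately on each component. This gives regularity. If $r_{ij}$ is the only positive result, then
\[
r_{ij}(x_i-x_j)=x^\top s=x^\top(\lambda I+L)x\ge0,
\]
which gives weak faithfulness.
\end{proof}

Weak faithfulness cannot be omitted. The matrix $2L-I$ has odd determinant, so \eqref{Elin} with $\lambda=-1/2$ always has a unique solution. The resulting method is regular. It satisfies $SC$ and $MVI$ by the proof of Lemma~\ref{Leasy}, because $\lambda+1>0$. The example above shows that it is not weakly faithful.

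\section{Conclusions} \label{S5}

\begin{table}[htbp]
\centering
\caption{Methods and axioms on connected problems}
\label{Tab}
\begin{tabular}{lccc} \toprule
Method & $SC$ & $MVI$, $MVA$, $CI$ & $BPI$ \\ \midrule
Least squares & yes & yes & yes \\
Generalized row sum & yes & yes & no \\
Cubic method & yes & no & yes \\
All objects tied & no & yes & yes \\ \bottomrule
\end{tabular}
\end{table}

\citet{Csato2019a} used the macrovertex axioms to escape an impossibility. They turn out to leave little freedom. Under regularity and weak faithfulness, self-consistency and macrovertex independence reduce the ranking of connected problems to the choice of one parameter (Theorem~\ref{T2}). With bridge player independence and rational results, they single out least squares with no further assumption (Theorem~\ref{T1}). Table~\ref{Tab} shows that each of the three axioms is needed.

The results also clarify a known objection to least squares, namely that an extra win can be harmful. On the domains of Theorem~\ref{T1}, no self-consistent method avoids this while keeping both bridge player independence and conference independence (Corollary~\ref{Cscm}).

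Our proofs use auxiliary problems with many objects and repeated comparisons. They do not describe the admissible methods when the number of objects is fixed, or when every pair is compared at most once. We also leave open how far the regularity conditions of Theorem~\ref{T2}, in particular scale invariance, can be weakened.

\end{document}
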